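# Clonal Families Determine the Prior over Fitness Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models of clonal families serve as priors for antibody design, on the assumption that the log frequency of a sequence in its family is its fitness. Shared ancestry, biased mutation and genetic drift all break this assumption, and it has been unclear whether sequences alone contain the information needed to repair it. We prove that they do. Let each family have its own unknown fitness function, context-dependent mutation rates and history, and suppose it follows a Wright–Fisher diffusion for a fixed, arbitrarily short time before it is sampled. If sequences have length $L$, and epistatic interactions and mutation contexts involve at most $L/16$ sites, then the distribution of sampled families determines the joint distribution of fitness, mutation rates and sequences. Arbitrary epistasis is allowed if about $\log_2 L$ sites are neutral, and one neutral site suffices when mutation rates are known up to scale. No trees, time series or equilibrium assumption are needed. Consequently, a sufficiently accurate model of clonal families determines a nearly Bayes-optimal policy for optimizing true fitness in the lab.

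## 1 Introduction

Improving an antibody in the lab means choosing a few mutants to test from a vast number of candidates, so success depends on a good prior over fitness functions. Amin et al. [1] proposed learning this prior from the immune system. Each clonal family of B cells has evolved under its own fitness function, and hundreds of thousands of families have been sequenced. Their method, CloneBO, fits a language model to these families, treats it as a mixture over a latent variable $\mathrm{clone}$, and takes fitness to be $\log p(X\mid\mathrm{clone})$.

As they note, the last step ignores correlations due to descent. A sequence may be common because it is fit, because it resembles the founder, or because mutation produces it often. Weinstein et al. [16] proved that fitness is not identifiable from the sequences of one protein family when its phylogeny is unrestricted. More families need not help, since each brings a new fitness function and a new history. Wong et al. [17] recently pointed out that it is unknown whether repertoire data carry enough signal for any method to learn which mutations benefit which families.

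In this paper we answer the infinite-data form of this question affirmatively, in the standard diffusion model of an evolving population. The distribution that a language model of clonal families is trained to approximate determines the true prior over fitness functions. The information is carried by the abundances of rare mutants, whose distribution has a logarithmic term that history cannot imitate.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the main theorem and shows that its conclusion fails for a single site. Section 5 describes the proof, and Section 6 gives the consequence for Bayesian optimization. Section 7 discusses limitations. The remaining proofs are in Appendix A.

## 2 Related work

The identification of fitness with log probability comes from the equilibrium of a substitution process [15]. The closest theoretical result to ours is the non-identifiability theorem of [16]. There is no contradiction between the two: we use the distribution across many families, and we constrain the last stretch of their dynamics.

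Recent antibody models separate selection from mutation by reconstructing lineage trees and comparing their transitions with a separately fitted neutral model [10, 11]. Wong et al. [17] estimate a two-class mixture of fixation probabilities from lineages with similar founders. These methods need no antigen labels, but they do not come with a guarantee that the prior is identified.

In population genetics, identifiability has been studied for population size histories under neutrality [2, 13]. With selection, the classical tractable case is equilibrium under known parent-independent mutation, where Wright's formula gives an exponential family. Point mutation on several sites has no such formula. For gradient diffusions, Guan et al. [7] identify a single drift and diffusivity from marginals observed over time. We observe one marginal, of a mixture over infinitely many drifts, with an unknown initial law that may depend on the drift. We know of no earlier identifiability theorem in that setting.

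The idea that variants descending from a sequence record its growth underlies several estimators of selection [12, 14]. Epstein and Mazzeo [5] observed that logarithmic terms arise at the boundary of a Wright–Fisher diffusion when the mutational influx varies along that boundary. We use these terms to solve an inverse problem. Our other tools are the ancestral selection graph [9], the duality between codes and orthogonal arrays [3], and Cauchy estimates on shrinking domains, as in Ovsyannikov's approach to Holmgren's theorem.

## 3 Background

Let $\mathcal X=\mathcal A^L$ be the sequences of length $L$ over a finite alphabet with at least two letters. Write $x\sim y$ if $x$ and $y$ differ at exactly one site. A family has three attributes:

- a fitness function $F:\mathcal X\to\mathbb R$, normalized so that $\sum_xF(x)=0$;
- mutation rates $Q=(Q_{xy})_{x\sim y}$;
- sequence frequencies $P$ in the probability simplex $\Delta$ on $\mathcal X$.

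The vector $P$ is the distribution called $p(X\mid\mathrm{clone})$ in [1]. It evolves by the Wright–Fisher diffusion [6], with generator
$$
\mathcal L=\frac12\sum_{x,y}P_x(1_{x=y}-P_y)\partial_x\partial_y+\sum_x\sum_{y\sim x}P_xQ_{xy}(\partial_y-\partial_x)+\sum_xP_x\Big(F(x)-\sum_yP_yF(y)\Big)\partial_x .
$$
The three terms are genetic drift, mutation and selection. As usual, $F$ and $Q$ are scaled by the effective population size, which may differ between families.

Fix a linear space $\mathcal F$ of fitness functions, a linear space $\mathcal Q$ of rate arrays, and constants $B,\tau>0$. Let $\mathcal F_B$ consist of the $F\in\mathcal F$ with $\|F\|_\infty\le B$, and let $\mathcal Q_B$ consist of the $Q\in\mathcal Q$ with all rates in $[1/B,B]$.

**Definition 3.1.** Draw $(F,Q,P^{\mathrm{old}})$ from any distribution on $\mathcal F_B\times\mathcal Q_B\times\Delta$, and run the diffusion from $P^{\mathrm{old}}$ for time $\tau$ to obtain $P$. The law $\Pi$ of $(F,Q,P)$ is a *repertoire model*. Its distribution of observed families is
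$$
p_\Pi(X_{1:M})=\int\prod_{m=1}^MP_{X_m}\,d\Pi .
$$

The state $P^{\mathrm{old}}$ summarizes everything that happened earlier, and it may depend on $F$ and $Q$ in any way. The definition therefore covers equilibrium, descent from an unknown founder at an unknown age of at least $\tau$, and past bottlenecks or changes of antigen.

## 4 Recovering the prior from clonal families

### 4.1 The prior is identifiable

A fitness function has *order $k$* if it is a sum of functions that each depend on at most $k$ sites. Potts models have order two. To define rates of *width $w$*, fix for each site $i$ a window $I_i\ni i$ of at most $w$ consecutive sites. The rate of a substitution at $i$ may be any function of $i$, the new letter, and the current letters in $I_i$.

**Theorem 4.1.** *(Proof in Section 5.) Suppose one of the following holds.*

*(a) $\mathcal F$ consists of the functions of order $k$, $\mathcal Q$ consists of the rates of width $w$, and $L\ge16\max(k,w)$.*

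*(b) $\mathcal F$ consists of all functions that do not depend on a given set of $\lfloor\log_2L\rfloor+1$ sites, $\mathcal Q$ consists of the rates of width $w$, and $L\ge16w$.*

*(c) $\mathcal F$ consists of all functions that do not depend on one given site, $\mathcal Q$ consists of the multiples of a fixed positive array, and $L\ge2$.*

*If two repertoire models satisfy $p_\Pi(X_{1:M})=p_{\Pi'}(X_{1:M})$ for every $M$, then $\Pi=\Pi'$.*

In particular, the prior $p(F)$ and every posterior $p(F\mid X_{1:M})$ are determined by the distribution of families. There is no parametric or genericity assumption on the prior. The constants $B$ and $\tau$ need not be known, since any two models belong to the class with the larger $B$ and the smaller $\tau$.

For $L=120$, case (a) allows interactions among any seven sites and mutation contexts of seven letters, all varying between families. Case (b) allows arbitrary interactions provided seven sites are neutral.

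The recovered prior is not the law of $\log P$. Given $(F,Q)$, the vector $P$ has a density on $\Delta$ (Section 5.3), so almost surely $\log P$ is not an affine function of $F$.

### 4.2 A single site is not enough

Without further sites, history can imitate a different prior exactly, even when the mutation rates are known.

**Proposition 4.2.** *(Proof in App. A.5.) Let $L=1$, with two letters and a known symmetric mutation rate. For every $s,\tau>0$ there are two repertoire models with the same distribution of families. In the first, the fitness difference between the letters is always $s$. In the second, every family is at equilibrium and the difference is less than $s$ with positive probability.*

By Theorem 4.1(c), observing one additional linked neutral site removes this ambiguity.

## 5 Reading fitness from rare mutants

### 5.1 Choosing sequences to probe

We study populations that are concentrated near a set $S\subset\mathcal X$. An *exit* of $S$ is a pair $(x,y)$ with $x\in S$, $y\notin S$ and $x\sim y$. Two exits $(x,y)$ and $(x',y')$ are *twins* if $x\ne x'$ and there is a constant $c>0$ such that $Q_{x'y'}=cQ_{xy}$ for all $Q\in\mathcal Q$. The main example is the same substitution, in the same local context, on two different sequences.

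**Definition 5.1.** A nonempty proper subset $S\subset\mathcal X$ is a *probe set* if:

- (P1) no sequence outside $S$ has two neighbours in $S$;
- (P2) the only $Q\in\mathcal Q$ that vanishes on all exits is zero;
- (P3) every exit has a twin;
- (P4) the only $F\in\mathcal F$ with $F(x)=F(x')$ for all twins $(x,y),(x',y')$ is zero.

**Proposition 5.2.** *(Proof in App. A.2.) A probe set exists in each case of Theorem 4.1.*

The rest of the proof applies to any $\mathcal F$ and $\mathcal Q$ that admit a probe set.

### 5.2 Separating selection from mutation and history

Let $R=\mathcal X\setminus S$ and fix $x_0\in S$. For a vector $v$ indexed by $R$, write $v_+=\sum_yv_y$. We use the linear coordinates
$$
z_y=P_y\quad(y\in R),\qquad p_x=P_x+1_{x=x_0}z_+\quad(x\in S).
$$
Thus $p$ is a probability vector on $S$, and $z$ lists the frequencies of the mutants. Put
$$
f_y=F(y)-\sum_{x\in S}p_xF(x)\qquad(y\in\mathcal X).
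$$
For each exit $(x,y)$ put
$$
a_y=2p_xQ_{xy},\qquad b_y=a_yf_x,
$$
and set $a_y=b_y=0$ for the other $y\in R$. Here $a_y/2$ is the mutational influx into $y$, and $b_y$ is the rate at which selection changes $a_y$.

The intuition is as follows. For small $\delta$, the Laplace transform of a mutant's frequency behaves like
$$
\mathbb E\,e^{-2z_y/\delta}\approx\delta^{a_y}\,(1+b_y\,\delta\log\delta+\cdots)\,(u_0+u_1\delta+\cdots).
$$
History controls the coefficients $u_j$, but it cannot create the logarithm. A mixture over mutation rates can imitate the logarithm, because $\delta^a\log\delta=\partial_a\delta^a$. Twins rule this out: a change of rates must move their exponents in proportion, whereas selection acts differently on their two parents.

The next proposition makes this argument to all orders. Suppose $\Pi$ and $\Pi'$ have the same distribution of families, and put $\mu=\Pi-\Pi'$. The probabilities $p_\Pi(X_{1:M})$ are the moments of $P$, so the $P$-marginal of $\mu$ is zero.

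**Proposition 5.3.** *(Proof in App. A.3.) There is an open ball $\Omega$ in the simplex on $S$ with the following property. If $\phi(F,Q,p)$ is smooth, polynomial in $F$ and compactly supported in $p\in\Omega$, then for every multi-index $\alpha$ and every $n$,*
$$
\int\phi\,z^\alpha e^{-\lambda z_+}\,d\mu=O(\lambda^{-n})\qquad(\lambda\to\infty).
$$

### 5.3 From rare mutants to all populations

Proposition 5.3 says that the two models agree to infinite order on the face $z=0$. Almost no population lies near that face, so we need a unique continuation result.

**Proposition 5.4.** *(Proof in App. A.4.) There is a nonempty open subset $O$ of the interior of $\Delta$ such that $\mu$ vanishes on $\mathcal F_B\times\mathcal Q_B\times O$.*

*Proof of Theorem 4.1.* Disintegrate the difference of the two initial laws with respect to the sum of their $(F,Q)$-marginals. This writes $\mu$ as a mixture of signed measures $\mu_{F,Q}$ on $\Delta$. Each is the value at time $\tau$ of a solution of the forward equation $\partial_tu=\mathcal L^*u$.

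In the interior of $\Delta$ this equation is locally uniformly parabolic and has polynomial coefficients. Distributional solutions of such an equation are smooth [8] and real analytic in the space variables [4]. By Proposition 5.4, almost every $\mu_{F,Q}$ vanishes on $O$, and hence on the whole interior. Neither model gives mass to the boundary, by Lemma A.1. Therefore $\mu=0$. ∎

## 6 Bayesian optimization with the recovered prior

Consider the design problem of [1], with true fitness as the objective. A policy sees a candidate $X_0$ drawn from a family. It then adaptively chooses $\hat X_1,\dots,\hat X_N$ and observes
$$
Y_n\sim\mathcal N\big(TF(\hat X_n)+C,\ \sigma^2\big).
$$
Here $\sigma>0$, and $(T,C)$ is drawn independently from a fixed compactly supported prior. The value of the policy is $v_\Pi=\mathbb E\max_nF(\hat X_n)$.

**Corollary 6.1.** *(Proof in App. A.6.) Fix the design problem and a class of repertoire models covered by Theorem 4.1. For every $\eta>0$ there are $M<\infty$ and $\varepsilon>0$ such that the following holds for every true model $\Pi$ in the class. Let $\hat p$ be any distribution on $\mathcal X^M$ within total variation $\varepsilon$ of $p_\Pi(X_{1:M})$. Let $\hat\Pi$ be any model in the class with $p_{\hat\Pi}(X_{1:M})$ within $\varepsilon$ of $\hat p$. Then*
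$$
|v_{\hat\Pi}-v_\Pi|\le\eta\qquad\text{for every policy.}
$$

A policy that is optimal for $\hat\Pi$ is therefore within $2\eta$ of the best policy that knows the true prior. The language model $\hat p$ needs only a finite context and does not have to be exchangeable. The empirical distribution of sufficiently many independent families meets the hypothesis with high probability.

## 7 Conclusion

We have shown that the prior sought by CloneBO is determined by the kind of data on which it is trained, despite unknown ancestry and mutation bias.

The result concerns identifiability and consistency. It gives no rates and no efficient algorithm. The proof uses very improbable populations, so it does not show that existing repertoires are large enough. The model also has limits: mutations are substitutions with positive rates, the sample size is independent of the family, and fitness, mutation rates and population size are constant during the last interval of length $\tau$.

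Quantitative bounds and populations that are still expanding when sampled are natural next problems. We also do not know whether the theorem holds for unrestricted fitness functions when $L\ge2$ and no site is neutral.

## A Theoretical results

We write $\mu(\Phi)=\int\Phi\,d\mu$. Constants denoted by $C$ may change from line to line.

### A.1 Regularity of repertoire models

**Lemma A.1.** *For each repertoire model $\Pi$ there are signed measures $\Pi_0=\Pi,\Pi_1,\Pi_2,\dots$ on $\mathcal F_B\times\mathcal Q_B\times\Delta$ such that*
$$
\|\Pi_i\|_{\mathrm{TV}}\le C^{i+1}(2i)!,\qquad\Pi_{i+1}(\Phi)=\Pi_i(\mathcal L\Phi)
$$
*whenever $\Phi$ and its first two $P$-derivatives are continuous. Moreover, $\Pi$ gives no mass to the boundary of $\Delta$.*

*Proof.* Fix $(F,Q)$ and let $T_t$ be the semigroup of the diffusion. For $g:\mathcal X^n\to\mathbb R$ put $\Phi_g(P)=\int g\,dP^{\otimes n}$. With $\Lambda=B(|\mathcal A|L+2)$,
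$$
\mathcal L\Phi_g=\sum_{i<j}(\Phi_{g_{ij}}-\Phi_g)+\Lambda\sum_i(\Phi_{g_i}-\Phi_g).\tag{1}
$$
Here $g_{ij}$ identifies arguments $i$ and $j$. The function $g_i$ has $n+1$ arguments. It is the average of $g$ when $x_i$ is replaced by $y\sim x_i$ with probability $Q_{x_iy}/\Lambda$, is replaced by $x_{n+1}$ with probability $(B-F(x_i))/\Lambda$, and is otherwise kept. Neither operation increases the sup norm.

Let $g(t)$ be the jump process that performs these operations at the rates in (1). Its number of arguments $n_t$ goes up at rate $\Lambda n$ and down at rate $\binom n2$. The generator of this chain sends $e^n$ to at most $C-cn^2e^n$ for some $c>0$. The analogous bound for $e^{2n}$ justifies Dynkin's formula below, and also the usual duality $T_t\Phi_g=\mathbb E\Phi_{g(t)}$ [6, 9].

By Jensen's inequality, $u(t)=\mathbb Ee^{n_t}$ satisfies $u'\le C-cu\log^2u$. Since $\int^\infty du/(u\log^2u)<\infty$, we have $u(\tau)\le C$ uniformly in $n_0$. Iterating (1) gives
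$$
|T_\tau\mathcal L^i\Phi_g|=|\mathbb E\,\mathcal L^i\Phi_{g(\tau)}|\le C^i\,\mathbb E(n_\tau+i)^{2i}\,\|g\|_\infty\le C^{i+1}(2i)!\,\|g\|_\infty .
$$

For a polynomial $\Phi$, let $g(x_{1:n})$ be its value at the empirical distribution of $x_{1:n}$. The Bernstein polynomials $\Phi_g$ have bounded degree and converge to $\Phi$. Hence
$$
|\Pi(\mathcal L^i\Phi)|\le C^{i+1}(2i)!\,\|\Phi\|_\infty
$$
for every polynomial $\Phi(F,Q,P)$. The Riesz representation theorem supplies $\Pi_i$, and polynomial approximation extends the identity to the stated class.

For the boundary, take $x\sim y$, $\Phi=P_xe^{-\lambda P_y}$ and $h(\lambda)=\Pi(\Phi)$. Since $\mathcal LP_y\ge Q_{xy}P_x-CP_y$,
$$
\mathcal L\Phi\le C-\lambda Q_{xy}P_x^2e^{-\lambda P_y}+\tfrac12\lambda^2P_xP_ye^{-\lambda P_y}.
$$
Also $\Pi(\mathcal L\Phi)\ge-\|\Pi_1\|_{\mathrm{TV}}$. Therefore
$$
-h'(\lambda)\ge\frac{2}{B\lambda}\,\Pi(P_x^2\,1_{P_y=0})-\frac C{\lambda^2}.
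$$
As $h$ is bounded, $\Pi(P_x>0,\ P_y=0)=0$. The graph $\sim$ is connected, so all frequencies are almost surely positive. ∎

Put $\mu_i=\Pi_i-\Pi_i'$. We introduce a commuting formal variable $\mathsf D$, which stands for the time derivative, and define $\mu(\mathsf D^i\Phi)=\mu_i(\Phi)$. Then for $\Phi$ polynomial in $\mathsf D$,
$$
\mu\big((\mathcal L-\mathsf D)\Phi\big)=0.\tag{2}
$$

### A.2 Existence of probe sets

*Proof of Proposition 5.2.* In case (c), let $S$ consist of the sequences with a fixed letter at the neutral site. Any two exits from different sequences are twins, and (P1)–(P4) follow at once.

In cases (a) and (b), identify $\mathcal A$ with $\mathbb Z_q$ and put $m=\lfloor\log_2L\rfloor+1$. The set
$$
J=\{v\in\{0,1\}^m:\ v^{(1)}+v^{(2)}+v^{(3)}\le1\}
$$
has $2^{m-1}$ elements, and $2^{m-1}\le L<2^m$. Choose distinct nonzero $v_1,\dots,v_L\in\{0,1\}^m$ that include every nonzero element of $J$. In case (b), assign the $m$ unit vectors to the neutral sites. Let
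$$
S=\Big\{x\in\mathbb Z_q^L:\ \sum_ix_iv_i=0\ \text{in }\mathbb Z_q^m\Big\}.
$$
Two distinct nonzero binary vectors are linearly independent over $\mathbb Z_q$. So distinct members of $S$ differ at three or more sites, which gives (P1).

The characters of $\mathbb Z_q^L$ that are trivial on $S$ have frequency vectors $(u\cdot v_i)_{i\le L}$ with $u\in\mathbb Z_q^m$. Suppose $u_j\ne0$. The set $J$ contains $2^{m-3}$ disjoint pairs that differ only in coordinate $j$, and $u\cdot v\ne0$ for at least one member of each pair. Every nontrivial such character therefore involves at least $2^{m-3}>L/8$ sites. By Fourier inversion, a uniform element of $S$ is uniformly distributed on any set of at most $L/8$ sites.

Every possible content of a window thus occurs in at least two members of $S$. This gives (P2) and (P3). Given $x,x'\in S$, some $x''\in S$ agrees with $x$ on $I_1$ and with $x'$ on the disjoint window $I_L$. So if $F$ agrees across twins, it equals a constant $c$ on $S$.

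In case (a), $(F-c)^2$ has order $2k\le L/8$. Its mean over $\mathcal X$ equals its mean over $S$, which is zero. In case (b), any sequence can be moved into $S$ by changing only neutral sites. In both cases $F$ is constant, hence zero, and (P4) holds. ∎

### A.3 Vanishing to infinite order

For a smooth function $h$ of $\delta\in(0,\infty)^R$, write $h=\mathcal O(\rho)$ if, for every multi-index $\gamma$ and every $\eta>0$,
$$
|\partial^\gamma h(\varepsilon\mathbf 1)|\le C_{\gamma,\eta}\,\varepsilon^{\rho-|\gamma|-\eta}\qquad(0<\varepsilon\le1).
$$
Factors of $\log\delta_y$ do not change this order. We write $\delta^\zeta=\prod_y\delta_y^{\zeta_y}$.

**Lemma A.2.** *If $\sum_y\partial_yh$ is a polynomial plus $\mathcal O(\rho-1)$, then $h$ is a polynomial plus $\mathcal O(\rho)$.*

*Proof.* The operator $\sum_y\partial_y$ is surjective on polynomials, so we may assume $\sum_y\partial_yh=\mathcal O(\rho-1)$. Then
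$$
\frac d{d\varepsilon}\partial^\gamma h(\varepsilon\mathbf 1)=O(\varepsilon^{\rho-1-|\gamma|-\eta}).
$$
If $|\gamma|\ge\rho$, integrating from $\varepsilon=1$ gives the required bound. If $|\gamma|<\rho$, then $\partial^\gamma h(\varepsilon\mathbf 1)=u_\gamma+O(\varepsilon^{\rho-|\gamma|-\eta})$ for some constant $u_\gamma$.

Put $U=\sum_{|\gamma|<\rho}u_\gamma\delta^\gamma/\gamma!$. For $|\gamma|<\rho-1$ we have $\partial^\gamma\sum_y\partial_yh(\varepsilon\mathbf 1)\to0$, and hence $\sum_y\partial_yU=0$. So $\partial^\gamma U(\varepsilon\mathbf 1)=u_\gamma$ for $|\gamma|<\rho$, and $h-U=\mathcal O(\rho)$. ∎

**Lemma A.3.** *(i) Let $\sigma$ be a finite measure or a compactly supported distribution on $\mathbb R$. Suppose $\hat\sigma(u)=\int e^{-uv}\sigma(dv)$ extends from the imaginary axis to a holomorphic function of exponential type on $\operatorname{Re}u\ge0$, and is $O(e^{-\rho u})$ for real $u\to\infty$. Then $\sigma$ vanishes on $(-\infty,\rho)$.*

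*(ii) If $\mathcal D$ is a compactly supported distribution in $\zeta\in\mathbb R^R$ and $\mathcal D(\delta^\zeta)=\mathcal O(\rho)$, then $\mathcal D$ vanishes on $\{\zeta_+<\rho\}$.*

*Proof.* (i) For large $n$, the function $e^{\rho u}(1+u)^{-n}\hat\sigma(u)$ is bounded on the imaginary axis and the positive real axis. By the Phragmén–Lindelöf principle in the two quadrants, it is bounded on the half-plane. The Paley–Wiener theorem gives the support.

(ii) Apply $\prod_y(\delta_y\partial_y)^{\beta_y}$ and set $\delta=e^{-u}\mathbf 1$. By (i), $\mathcal D(\zeta^\beta g(\zeta_+))=0$ for all $\beta$ and all $g\in C_c^\infty(-\infty,\rho)$. Polynomials are dense in the smooth functions, so the claim follows. ∎

**The generator near the face.** Let $V=\sum_{x\in S}p_xf_x\partial_{p_x}$, so that $Va=b$. In the coordinates $(p,z)$ we have $\mathcal L=\mathcal L_1+\mathcal L_2+\mathcal L_3$, where
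$$
\mathcal L_1=\frac12\sum_{y\in R}\big(z_y\partial_{z_y}^2+a_y\partial_{z_y}\big),\qquad\mathcal L_2=V+\sum_{y\in R}f_yz_y\partial_{z_y}.
$$
The remainder $\mathcal L_3$ is a finite sum of terms $c(F,Q,p)\,z^\alpha\partial_z^\beta\partial_p^\gamma$, with $c$ polynomial, $|\alpha|\le2$ and $|\beta|+|\gamma|\le2$. In each term,
$$
\text{either }c\text{ is free of }F\text{ and }|\alpha|\ge|\beta|,\quad\text{or }c\text{ is linear in }F\text{ and }|\alpha|=|\beta|+1.\tag{3}
$$
To check this, note that the covariance of $z_y$ with $z_{y'}$ is $z_y(1_{y=y'}-z_{y'})$, and with $p_x$ it is $z_y(1_{x=x_0}-p_x)$. The covariances of $p$ do not involve $z$. The mutation drift is linear in $(p,z)$. The mean fitness is $\sum_xp_xF(x)+\sum_yz_y(F(y)-F(x_0))$.

**The ball $\Omega$.** For twins $(x,y),(x',y')$ with ratio $c$, let $\xi(p)\in\mathbb R^R$ have entry $1/p_x$ at $y$, entry $-1/(cp_{x'})$ at $y'$, and zeros elsewhere. Then
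$$
\xi\cdot a=0,\qquad\xi\cdot b=2Q_{xy}\big(F(x)-F(x')\big).
$$
By (P4) we can select such vectors $\xi_1,\dots,\xi_{\dim\mathcal F}$ so that the forms $F\mapsto\xi_j\cdot b$ are a basis of $\mathcal F^*$.

Choose an interior point $p^*$ for which all the numbers $cp^*_{x'}/p^*_x$ are irrational. By (P3), the linear space $\{a(Q,p^*):Q\in\mathcal Q\}$ contains no nonzero integer vector. By compactness there is a small ball $\Omega$ around $p^*$, with closure in the open simplex, such that for all $(Q,p)\in\mathcal Q_B\times\overline\Omega$:

- (S1) $a(Q,p)$ lies in a fixed open set $Z\subset\mathbb R^R$ that is disjoint from its nonzero integer translates.
- (S2) For all $t$ in a fixed neighbourhood of $\mathbf 1\in\mathbb R^R$, the forms $\ell_j^t(F)=\sum_yt_y\xi_{jy}b_y$ are a basis of $\mathcal F^*$.

**Test functions.** Let $\mathcal T_d$ consist of the homogeneous polynomials of degree $d$ in $(F,\mathsf D)$ whose coefficients are smooth and compactly supported on $\mathcal Q_B\times\Omega$. Let $\|\phi\|_j$ be the supremum of their $p$-derivatives of order at most $j$. Define
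$$
E_\delta=\exp\Big(-\sum_y2z_y/\delta_y\Big),\qquad G_\phi(\delta)=\mu(\phi E_\delta).
$$

Whenever a function depends linearly on $\phi\in\mathcal T_d$, the notation $\mathcal O$ includes the requirement that $C_{\gamma,\eta}\le C\|\phi\|_j$, for some $C$ and $j$ that do not depend on $\phi$. The construction in Lemma A.2 is linear and preserves such bounds. We use the following rules.

- Trivially $G_\phi=\mathcal O(0)$, because each $\mu_i$ is finite.
- Multiplying $E_\delta$ by $z_y$ amounts to applying $\frac12\delta_y^2\partial_{\delta_y}$, and raises the order by one.
- Applying $\partial_{z_y}$ to $E_\delta$ multiplies it by $-2/\delta_y$, and lowers the order by one.
- Replacing $\phi$ by $\phi\,\delta^{\pm a}$ adds to the order the minimum of $\pm a_+$ on the support of $\phi$. Indeed, $p$-derivatives of $\delta^{\pm a}$ produce only logarithms.

Proposition 5.3 follows from the next statement by setting $\delta=(2/\lambda)\mathbf 1$.

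**Proposition A.4.** *For every $r$, every $d$ and every $\phi\in\mathcal T_d$, we have $G_\phi=\mathcal O(r-d)$.*

*Proof.* The statement holds for $r=0$. Assume it for some $r\ge0$. We prove it for $\rho=r+\frac12$.

*Step 1: removing the logarithms.* Put $W=\sum_y(1-f_y\delta_y)\partial_{\delta_y}$. For any $\varphi$ that does not depend on $z$, direct differentiation gives
$$
(\mathcal L_1+\mathcal L_2)(\varphi E_\delta)=W(\varphi E_\delta)+\Big[\Big(V-W-\sum_y\frac{a_y}{\delta_y}\Big)\varphi\Big]E_\delta.\tag{4}
$$
Define formal series $\Theta_y=\sum_{j\ge0}\Theta_{y,j}\delta_y^j$ by
$$
\Theta_{y,0}=a_y,\qquad(j+1)\Theta_{y,j+1}=(V+jf_y)\Theta_{y,j}.
$$
Then $\Theta_{y,j}$ is homogeneous of degree $j$ in $F$, $\Theta_{y,1}=b_y$, and $(V-W)\Theta_y=0$. Consequently
$$
\Big(V-W-\sum_y\frac{a_y}{\delta_y}\Big)\delta^{-\Theta}=\sum_y\sum_{j\ge1}\delta_y^{j-1}h_{y,j}\,\delta^{-\Theta},\qquad h_{y,j}=\Theta_{y,j}-f_y\Theta_{y,j-1},\tag{5}
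$$
and $h_{y,j}$ is homogeneous of degree $j$ in $F$.

From now on, $\delta^{\pm\Theta}$ means $\delta^{\pm a}\exp(\pm\sum_y(\Theta_y-a_y)\log\delta_y)$, expanded by degree in $F$ and truncated after degree $K=\lceil\rho\rceil$. The term of degree $j$ is $\delta^{\pm a}$ times a polynomial in $(F,Q,p,\delta,\log\delta)$ that is homogeneous of degree $j$ in $\delta$. In particular,
$$
\delta^\Theta=\sum_{\beta\le\kappa,\ |\kappa|\le K}\frac{c_{\beta\kappa}}{\beta!}\,(\log\delta)^\beta\,\delta^{a+\kappa},\qquad c_{\beta\beta}=b^\beta,\tag{6}
$$
where $c_{\beta\kappa}$ is homogeneous of degree $|\kappa|$ in $F$. After truncation, (5) and the identity $\delta^\Theta\delta^{-\Theta}=1$ fail only in finitely many degrees above $K$.

*Step 2: the form of the next term.* Fix $A\in\mathbb R$. For $\phi\in\mathcal T_d$ supported in $\{A\le a_+\le A+\frac12\}$, put
$$
H_\phi=\mu(\phi\,\delta^{-\Theta}E_\delta).
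$$
By (3) and the induction hypothesis,
$$
\mu\big(\mathcal L_3(\phi\,\delta^{-\Theta}E_\delta)\big)=\mathcal O(r-d-A-\tfrac12)=\mathcal O(\rho-1-d-A).
$$
By the trivial bound, the truncation error in (5) contributes $\mathcal O(K-A-\frac12)$, which is smaller. So (2), (4) and (5) give
$$
\sum_y\partial_yH_\phi=\sum_y\delta_y\partial_yH_{f_y\phi}+H_{(\mathsf D-V)\phi}-\sum_y\sum_{j=1}^K\delta_y^{j-1}H_{h_{y,j}\phi}+\mathcal O(\rho-1-d-A).\tag{7}
$$

We claim that $H_\phi$ is a polynomial in $\delta$ plus $\mathcal O(\rho-d-A)$. For $d\ge\rho+\frac12$ this is the trivial bound, with polynomial zero. For smaller $d$ we use downward induction. The test functions on the right of (7) have degree $d+1$ or $d+j$. So that side is a polynomial plus $\mathcal O(\rho-1-d-A)$, and Lemma A.2 proves the claim.

Now substitute $\phi\,\delta^\Theta$ for $\phi$, term by term. This recovers $G_\phi$ up to a truncation error $\mathcal O(K+1)$. The term of degree $j$ has remainder of order $(\rho-d-j-A)+j+A=\rho-d$. Summing over a finite partition of unity in the variable $a_+$, we obtain for all $\phi\in\mathcal T_d$
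$$
G_\phi=\sum_\gamma U_\gamma\big(\phi\,\delta^\gamma\delta^\Theta\big)+\mathcal O(\rho-d).\tag{8}
$$
The sum is over finitely many multi-indices. Each $U_\gamma$ is a linear functional on test functions, bounded by a multiple of some $\|\cdot\|_j$.

*Step 3: using the equality of the data.* If $\psi=\psi(p)$, then $G_\psi=0$, because the $P$-marginal of $\mu$ is zero. Insert (6) into (8) and note that $(\log\delta)^\beta\delta^\zeta=\partial_\zeta^\beta\delta^\zeta$. Lemma A.3(ii) then gives
$$
\sum_{\gamma,\beta,\kappa}\frac1{\beta!}\,U_\gamma\Big(c_{\beta\kappa}\,(\partial_\zeta^\beta\Psi)(p,\,a+\gamma+\kappa)\Big)=0\tag{9}
$$
for products $\Psi=\psi(p)g(\zeta)$ compactly supported in $\Omega\times\{\zeta_+<\rho\}$. By density, (9) holds for every smooth $\Psi$ compactly supported in that set.

We claim that
$$
U_\gamma(\phi)=0\quad\text{if }\phi\in\mathcal T_d\text{ is free of }\mathsf D\text{ and supported in }\{a_++|\gamma|+d<\rho\}.\tag{10}
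$$
For $d\ge\rho$ the support is empty. Assume (10) in all degrees above $d$. Fix an integer $n\ge d$ and a function $\chi\in\mathcal T_0$ supported in $\{a_++n<\rho\}$.

By (P2), the linear map $Q\mapsto a(Q,p)$ has a left inverse that is smooth in $p$. So we can write $\chi(Q,p)=\tilde\chi(p,a(Q,p))$, with $\tilde\chi$ smooth and compactly supported in $\Omega\times(Z\cap\{\zeta_++n<\rho\})$. For any indices $j_1,\dots,j_d$, apply (9) to
$$
\Psi(p,\zeta)=\sum_{|\nu|=n}t^\nu\,\tilde\chi(p,\zeta-\nu)\prod_{i=1}^d\xi_{j_i}(p)\cdot(\zeta-\nu).
$$
Most terms vanish:

- By (S1), only $\nu=\gamma+\kappa$ contributes near $\zeta=a+\gamma+\kappa$.
- Terms with $|\beta|<d$ vanish, because $\xi_j\cdot a=0$.
- Terms with $|\kappa|>d$ vanish, by (10) in higher degree.

Since $\beta\le\kappa$, what remains has $\beta=\kappa$ and $|\beta|=d$. Using $c_{\beta\beta}=b^\beta$ and Taylor's formula for the product of linear forms, (9) becomes
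$$
\sum_{|\gamma|=n-d}t^\gamma\,U_\gamma\Big(\chi\prod_{i=1}^d\ell_{j_i}^t(F)\Big)=0.
$$
By (S2), for each $t$ near $\mathbf 1$, every $\phi\in\mathcal T_d$ that is free of $\mathsf D$ and supported in $\{a_++n<\rho\}$ is a finite sum of such products. Thus $\sum_{|\gamma|=n-d}t^\gamma U_\gamma(\phi)=0$ on an open set of $t$. Every coefficient vanishes, which proves (10).

*Step 4: closing the induction.* Let $\phi\in\mathcal T_d$ be free of $\mathsf D$. The terms of (8) are constant multiples of
$$
(\log\delta)^\beta\,U_\gamma\big(\phi\,c_{\beta\kappa}\,\delta^{a+\gamma+\kappa}\big).
$$
By (10), for any $\eta>0$ we may insert a cutoff supported in $\{a_++|\gamma|+|\kappa|+d>\rho-\eta\}$ without changing the term. Hence $G_\phi=\mathcal O(\rho-d)$.

Finally, $G_{\mathsf D\phi}=\mu(\mathcal L(\phi E_\delta))$ by (2). The operator $\mathcal L_1$ costs one order. The operator $\mathcal L_2$ also costs one, because it raises $d$ by one. By (3), $\mathcal L_3$ costs none. Induction on the power of $\mathsf D$ therefore gives $G_\phi=\mathcal O(\rho-d)$ for all $\phi\in\mathcal T_d$. ∎

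### A.4 Unique continuation from the face

*Proof of Proposition 5.4.* We show that a Mellin transform of $\mu$ has exponential type, and then apply Lemma A.3(i). Test functions may now be complex and of mixed degree.

*Step 1: a recursion.* Define
$$
[u,\alpha,\phi]=\mu(z_+^u\,z^\alpha\,\phi),
$$
and call $\operatorname{Re}u+|\alpha|$ the *height* of this bracket. At positive height $|z_+^uz^\alpha|\le1$, so the bracket is an ordinary integral. In that case, for any positive integer $j>\operatorname{Re}u$,
$$
[u,\alpha,\phi]=\frac1{\Gamma(j-u)}\int_0^\infty\lambda^{j-u-1}\,\mu\big(z_+^jz^\alpha\phi\,e^{-\lambda z_+}\big)\,d\lambda .
$$
By Proposition A.4, this formula extends the bracket to an entire function of $u$. Locally uniformly in $u$, it is bounded by a multiple of one of the norms of $\phi$.

Direct differentiation gives
$$
\mathcal L_1(z_+^{u+1}z^\alpha)=\tfrac12(u+1)(u+a_++2|\alpha|)\,z_+^uz^\alpha+z_+^{u+1}\mathcal L_1z^\alpha .
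$$
For $\operatorname{Im}u\ne0$ put
$$
\tilde\phi=\frac{2\phi}{(u+1)(u+a_++2|\alpha|)}.
$$
Then (2) yields
$$
[u,\alpha,\phi]=\mu\Big((\mathsf D-\mathcal L_2-\mathcal L_3)\big(z_+^{u+1}z^\alpha\tilde\phi\big)\Big)-\mu\Big(z_+^{u+1}\tilde\phi\,\mathcal L_1z^\alpha\Big).\tag{11}
$$
This holds for large $\operatorname{Re}u$. Once the right side is expanded into brackets, it holds for all nonreal $u$ by analytic continuation.

The first part of (11) produces *raising* terms. By (3), each increases the height by at least one and increases $|\alpha|$ by at most two. The second part produces *lowering* terms, which preserve the height and decrease $|\alpha|$ by one.

*Step 2: a bound off the real axis.* Let $\pi(p)=1-|p-p^*|^2/r_0^2$, where $r_0$ is so small that the closed ball $\{\pi\ge0\}$ lies in $\Omega$. For $\operatorname{Re}s<5$ put
$$
\psi_s=e^{(s-5)/\pi}\,1_{\pi>0}.
$$
This is a smooth function of $p$, and it depends holomorphically on $s$ in every norm $\|\cdot\|_j$. Fix a polynomial $c(F,Q,p)$ and a multi-index $\alpha$. Then
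$$
m(s)=[\,s-|\alpha|,\ \alpha,\ c\,\psi_s\,]
$$
is holomorphic on $\operatorname{Re}s<5$.

Suppose $\operatorname{Re}s\le4$ and $\operatorname{Im}s\ne0$. Put $n_1=5-\operatorname{Re}s$ and $n=|s|+|\alpha|+5$. Expand $m(s)$ by (11) repeatedly, stopping each branch when its height is positive. A branch has at most $n_1$ raising steps and at most $|\alpha|+2n_1$ lowering steps, hence at most $3n$ steps in all. Each step produces a bounded number of brackets, of the form
$$
[\,u',\ \alpha',\ g\,\mathsf D^i\pi^{-l}\psi_s\,],\qquad u'-s\in\mathbb Z,\quad|u'|+|\alpha'|\le Cn,\quad i\le n_1,\quad l\le4n_1 .
$$
Here $g(F,Q,p)$ is rational in $p$. The bound on $l$ holds because each $p$-derivative raises $l$ by at most two.

Let $\eta=c_0|\operatorname{Im}s|/n$ for a small constant $c_0$. For complex $p$ within distance $\eta$ of the ball, both factors in the denominator of $\tilde\phi$ have modulus at least $|\operatorname{Im}s|/2$. Measure $g$ by its supremum over $\mathcal F_B\times\mathcal Q_B$ and this complex neighbourhood, and shrink the neighbourhood by $\eta/(3n+1)$ at each step.

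By Cauchy's estimate, a derivative that falls on $g$ costs at most $Cn/\eta$. A derivative that falls on $z_+^{u'+1}$, $z^{\alpha'}$ or $\pi^{-l}\psi_s$ costs at most $Cn$. By Lemma A.1, $\|\mu_i\|_{\mathrm{TV}}\le C(Cn^2)^i$, so each factor $\mathsf D$ costs at most $Cn^2$. Each step therefore costs at most
$$
\frac{C(n/\eta)^2}{|\operatorname{Im}s|^2}\le C\Big(\frac n{|\operatorname{Im}s|}\Big)^4 .
$$
At the end of a branch the bracket is an ordinary integral, and
$$
\pi^{-l}|\psi_s|\le\big(\pi^{-4}e^{-1/\pi}\big)^{n_1}\le C^n.
$$
Summing over branches,
$$
|m(s)|\le C_c\Big(\frac{Cn}{|\operatorname{Im}s|}\Big)^{12n},\tag{12}
$$
where $C$ depends on neither $c$ nor $\alpha$.

*Step 3: exponential type.* Let $\operatorname{Re}s\le1$ and $|s|\ge2(|\alpha|+5)$. If $|\operatorname{Im}s|\ge|s|/2$, then (12) is already exponential in $|s|$. Otherwise, the circle of radius $|s|/2$ about $s$ lies in the left half-plane. The function $\log|m|$ is subharmonic, so its value at $s$ is at most its average over that circle. On the circle $n\le2|s|$, and the average of $\log(|s|/|\operatorname{Im}s'|)$ over its points $s'$ is bounded by an absolute constant. In both cases, and hence on the whole half-plane,
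$$
|m(s)|\le C_{c,\alpha}\,e^{C_1|s|}\qquad(\operatorname{Re}s\le1),
$$
where $C_1$ depends on neither $c$ nor $\alpha$.

*Step 4: the support.* On $\{\pi>0,\ z_+>0\}$ put
$$
v=\log z_++1/\pi,\qquad\omega=z/z_+.
$$
Let $\sigma$ be the image under $v$ of the finite measure $c\,\omega^\alpha z_+\psi_1\,\mu$. Then $\hat\sigma(u)=m(1-u)$ on the imaginary axis. By Lemma A.3(i), $\sigma$ vanishes on $(-\infty,-C_1)$.

This holds for every $c$ and $\alpha$. Polynomials in $(F,Q,p,\omega)$ are dense in the continuous functions, and $(p,\omega,v)$ determines $P$. So $\mu$ vanishes on $\{\pi>0,\ z_+>0,\ v<-C_1\}$. This open set contains every point with $p=p^*$ and $z$ positive and sufficiently small. ∎

### A.5 Non-identifiability at one site

*Proof of Proposition 4.2.* Let $p$ be the frequency of the fitter letter and $\kappa$ the mutation rate. The generator is
$$
\mathcal L_s=\tfrac12p(1-p)\partial_p^2+\big(\kappa(1-2p)+sp(1-p)\big)\partial_p .
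$$
For $y\in[0,1]$, the measure $m_y(dp)=e^{2syp}\,\mathrm{Beta}(2\kappa,2\kappa)(dp)$ is stationary for $\mathcal L_{sy}$. Since $\mathcal L_s-\mathcal L_{sy}=s(1-y)p(1-p)\partial_p$, integration by parts gives
$$
m_y(\mathcal L_s\Phi)=-2s(1-y)\,m_y\Big(\big[\kappa(1-2p)+syp(1-p)\big]\Phi\Big)=\big(\mathcal M-2s\kappa(1-y)\big)\,m_y(\Phi),
$$
where
$$
\mathcal M=\tfrac12y(1-y)\partial_y^2+(2\kappa-sy)(1-y)\partial_y .
$$
Let $Y$ be the diffusion on $[0,1]$ with generator $\mathcal M$ and $Y_0=0$. By Itô's formula,
$$
\nu_t=\mathbb E\Big[e^{-2s\kappa\int_0^t(1-Y_u)\,du}\;m_{Y_t}\Big]
$$
solves the forward equation of $\mathcal L_s$ with $\nu_0=m_0$. That solution is unique [6]. So $\nu_\tau$ is the law of $p$ at time $\tau$ for families with fitness difference $s$ started from $m_0$.

The same formula exhibits $\nu_\tau$ as a mixture of equilibria with fitness differences $sY_\tau$. The drift of $Y$ is at most $2\kappa(1-y)$, so $\mathbb E(1-Y_\tau)\ge e^{-2\kappa\tau}>0$. The mixture therefore gives positive weight to differences below $s$. ∎

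### A.6 Consistency of Bayesian optimization

*Proof of Corollary 6.1.* The jump rates of the dual process in Lemma A.1 do not depend on $(F,Q)$, and its operations are continuous in them. So $T_\tau\Phi(P^{\mathrm{old}})$ is jointly continuous in $(F,Q,P^{\mathrm{old}})$ for every polynomial $\Phi$. The class of repertoire models is thus a continuous image of the weakly compact set of initial laws, and is itself compact.

Suppose the corollary fails for some $\eta$. Then for every $j$ there are models $\Pi^{(j)}$ and $\hat\Pi^{(j)}$ whose laws of $X_{1:j}$ are within $2/j$, and a policy whose values under them differ by more than $\eta$. Pass to a subsequence along which both models converge. The two limits have the same distribution of families, so they coincide by Theorem 4.1. The Wasserstein distance between $\Pi^{(j)}$ and $\hat\Pi^{(j)}$ therefore tends to zero along the subsequence.

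For any policy, compare the laws of its observations under $(F,P)$ and $(F',P')$. Coupling $X_0$, and then using the chain rule for relative entropy and Pinsker's inequality, bounds their total variation distance by a constant times $\|P-P'\|_1+\|F-F'\|_\infty$. The constant does not depend on the policy. So the conditional value of a policy is Lipschitz in $(F,P)$, uniformly over policies. The difference in values must then tend to zero, a contradiction. ∎
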